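# Positive Distributions That Are Sparse in Every Construction Order

Claude

*Autonomous unpublished manuscript*

*Abstract*—The number of parents in a minimal Bayesian network depends on the order in which the variables are introduced. We ask what a distribution must look like if no order is a bad one. We prove that if no minimal network of a strictly positive binary distribution gives a node more than $k\ge1$ parents, then the Markov network of the distribution has pathwidth less than $6k^6$, whatever the number of variables. Faithfulness is not assumed. For ternary variables the statement fails: with $k=4$, the treewidth can be linear in the number of variables. The bound holds again, for strictly positive distributions on arbitrary finite domains, when sparseness is required in every context that restricts the values of the variables.

*Index Terms*—Bayesian networks, conditional independence, construction order, pathwidth.

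## I. INTRODUCTION

A Bayesian network is built by introducing the variables one at a time and connecting each to the earlier variables on which it directly depends. The order is left to the modeler, and a poor choice can turn a small network into an unmanageable one. Geiger and Heckerman [4] showed that the connected components do not depend on this choice. For strictly positive binary distributions, they also showed that two variables are connected exactly when they are dependent in some context. The number of parents has no such invariance, and this paper asks which distributions keep it small in every order.

Two examples illustrate the question. In a Markov chain, every order gives each variable at most two parents, its nearest already introduced variables to the left and to the right. In a hidden Markov model, the natural order gives each variable at most one parent, but a hidden state introduced right after all the outputs typically has all of them as parents. One may guess that only distributions resembling a Markov chain are safe in every order.

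The guess is easily confirmed when the distribution is *faithful* to its Markov network, that is, when every independence is displayed by separation. If $B$ is a connected set containing $x$, then summing out the rest of $B$ joins $x$ to all the outside neighbors of $B$. Hence, if no order produces more than $k$ parents, every breadth-first layer has at most $k$ nodes. Without faithfulness, summing out a variable may delete edges instead of creating them, and both this argument and its conclusion fail.

We prove that a one-dimensional structure is forced nonetheless. If a strictly positive binary distribution has at most $k\ge 1$ parents per node in every order, then its Markov network has pathwidth less than $6k^6$. Thus the variables can be listed so that, at every position, fewer than $6k^6$ past variables screen the whole past off from the whole future. For larger finite domains, we obtain the same bound provided the hypothesis holds in all the disjunctive contexts of [4], and we show that this proviso cannot be dropped.

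Earlier work on changing the order [10], [11] operates on the independencies displayed by a graph. Strictly positive binary distributions whose Markov network is a tree are faithful [1], so the easy argument covers them. Graph minors have been used to show that large treewidth makes inference hard when the potentials are chosen by an adversary [3]. Here the numbers are given, and any cancellation may occur. The nearest analogues of our theorem concern the structures that must appear in graphs of large pathwidth [2], [6]. We know of no earlier width bound for general unfaithful distributions that are sparse in every order.

Section II reviews the necessary background, and Section III expresses connectedness through matrix rank. Section IV compares two definitions of sparseness and gives examples that limit what can be proved. Section V proves the width bound, using two technical results that are established in the Appendix.

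## II. MINIMAL NETWORKS AND CONTEXTS

Let $U$ be a finite set of variables with finite domains $d(u)$. All distributions are strictly positive, and we identify a positive function with the distribution obtained by normalizing it. The values of a binary variable are named $0$ and $1$.

The *Markov network* $G(p)$ joins $a$ and $b$ unless they are independent given all other variables. We write $N[a]$ for $a$ together with its neighbors, and $\partial X$ for the set of nodes outside $X$ that have a neighbor in $X$. We use the following standard facts about positive distributions [8], [9].

1. The distribution $p$ is a product of positive functions on cliques of $G(p)$. Conversely, if $p$ is a product of positive functions none of which involves both $a$ and $b$, then $a$ and $b$ are not adjacent.
2. The neighbors of $a$ are exactly the variables on which $p(a\mid U\setminus\{a\})$ depends.
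3. Each construction order $u_1,\dots,u_n$ determines a unique minimal Bayesian network. The parents of $u_i$ are its neighbors in the Markov network of the marginal $p(u_1,\dots,u_i)$.

*Definition:* A *context* $V$ on a set of variables restricts each variable $u$ of the set to a nonempty subset $V_u\subseteq d(u)$. A *minor* of $p$ is obtained by conditioning on a context and summing out some variables. To *fix* a variable is to restrict it to one value and remove it. A variable is *untouched* if it keeps its full domain and is not summed out.

A minor of a minor is again a minor.

A *path decomposition* of a graph is a sequence of sets of nodes, called bags, such that every edge lies in a bag and every node lies in a nonempty run of consecutive bags. The *pathwidth* is the least possible size of a largest bag, minus one. It is at least the treewidth and does not increase on passing to a subgraph. A graph has pathwidth at most $h$ exactly when its nodes can be ordered so that each initial segment has at most $h$ nodes with a neighbor outside the segment [7].

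## III. CONNECTEDNESS IN TERMS OF RANK

Passing to a minor can delete edges, but only near the variables that are operated on.

*Lemma 1:* If all variables of $N[a]$ are untouched in a minor $q$ of $p$, then $a$ has the same neighbors in $G(q)$ as in $G(p)$.

*Proof:* Write $p=p(a\mid N[a]\setminus\{a\})\,p(U\setminus\{a\})$. The operations affect only the second factor, so the conditional distribution of $a$ is unchanged. Apply fact 2. □

Let $\psi_\gamma$ be matrices of a common size, indexed by the assignments $\gamma$ to a set of variables $\Gamma$. For a context $V$ on $\Gamma$, let $\psi_V$ be the sum of $\psi_\gamma$ over the assignments that $V$ permits. This is the value, at the indicator vectors of the sets $V_u$, of
$$\psi_w=\sum_\gamma\psi_\gamma\prod_{u\in\Gamma}w_{u,\gamma_u},$$
where each $w_u$ is a vector of indeterminates.

*Lemma 2:* The following are equivalent.

- (a) Some $\psi_V$ has rank at least two.
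- (b) Some $2\times2$ subdeterminant of $\psi_w$ is a nonzero polynomial.
- (c) Some $\psi_V$ with $|V_u|\le2$ for all $u$ has rank at least two.

*Proof:* Clearly (c) implies (a), and (a) implies (b). Each subdeterminant is a quadratic form in each $w_u$. A quadratic form that vanishes at all unit vectors and all sums of two distinct unit vectors is zero. Applying this to one $w_u$ at a time shows that (b) implies (c). □

The *table* of $x$ and $y$ in a context on the other variables is the matrix obtained by summing $p$ over that context. It has rank one exactly when $x$ and $y$ are independent in the context.

For binary variables, the next lemma is the main direction of [4, Theorem 7]. We need it as a tool for arbitrary domains. The proof combines Lemma 2 with the known criterion for splitting a multilinear polynomial into factors on disjoint variables [12].

*Lemma 3:* If $x$ and $y$ are connected in $G(p)$, then their table has rank at least two in some context.

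*Proof:* Let $f=\sum_\gamma p(\gamma)\prod_{u\in U}w_{u,\gamma_u}$, and let $f_{ij}$ be the coefficient of $w_{x,i}w_{y,j}$. Suppose that every table has rank one. Name one value of each of $x$ and $y$ as $0$. Lemma 2 gives $f_{ij}f_{00}=f_{i0}f_{0j}$, and therefore
$$f\,f_{00}=\Big(\sum_i w_{x,i}f_{i0}\Big)\Big(\sum_j w_{y,j}f_{0j}\Big).\tag{1}$$
Since $f$ is homogeneous of degree one in each $w_u$, each vector $w_u$ occurs in exactly one irreducible factor of $f$. The factor containing $w_x$ cannot divide the second sum in (1), which is nonzero and free of $w_x$. So it divides the first sum and is free of $w_y$.

Thus $p=p'(X)p''(Y)$ for a partition of $U$ with $x\in X$ and $y\in Y$. Taking absolute values makes both factors positive, so $x$ and $y$ are disconnected by fact 1. □

## IV. ALTERNATIVE DEFINITIONS FOR SPARSENESS

The most direct way to say that no order is bad is the following.

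*Definition:* A distribution is *$k$-sparse* if no node in any of its minimal Bayesian networks has more than $k$ parents.

By fact 3, this means that the Markov network of every marginal has maximum degree at most $k$. For ternary variables, the condition places no bound on the width.

*Theorem 4:* There are strictly positive 4-sparse distributions of $n$ ternary variables, with $n$ arbitrarily large, whose Markov networks have treewidth $\Omega(n)$.

*Proof:* Let $H$ be a simple cubic expander. Such graphs have treewidth linear in their size [5]. Give each edge $e$ a variable $c_e\in\{-1,0,1\}$. Assign the function $c$ to one end of $e$ and the function $(3c^2-2)/2$ to the other, and write $g_{v,e}$ for the function at the end $v$. Put
$$p\propto\prod_{v}\Big(1+\tfrac12\prod_{e\ni v}g_{v,e}(c_e)\Big).\tag{2}$$
Both functions, and their product, sum to zero over $\{-1,0,1\}$. Hence summing out a variable simply deletes the remaining factors that contain it. Every marginal is a subproduct of (2), so $p$ is 4-sparse.

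Two edges with a common end occur together in exactly one factor. For a suitable value of its third variable, that factor is a matrix of rank two. So $G(p)$ is the line graph of $H$. Replacing each edge by its two ends turns a tree decomposition of $G(p)$ into one of $H$ and at most doubles the bags. □

The dependencies in (2) cancel only because each variable is summed over its whole domain. This suggests the remedy that was used in [4] to define relatedness, namely, to admit contexts that exclude some values.

*Definition:* A distribution is *hereditarily $k$-sparse* if it is $k$-sparse after conditioning on any context. Equivalently, the Markov network of every minor has maximum degree at most $k$.

*Lemma 5:* A $k$-sparse binary distribution is hereditarily $k$-sparse.

*Proof:* The only proper restriction of a binary variable is to a single value. So every minor is, apart from constant variables, obtained by fixing variables in a marginal. By fact 1, fixing creates no edges. □

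It remains to choose the right conclusion. The argument of Section I shows that a faithful $k$-sparse distribution has *bandwidth* below $2k$: its variables can be listed with all adjacent pairs fewer than $2k$ places apart. In general this is too much to ask, even of binary variables.

*Theorem 6:* There are strictly positive 12-sparse binary distributions whose Markov networks have arbitrarily large bandwidth.

*Proof:* Take a spine $s_0,\dots,s_m$, switches $e_1,\dots,e_m$, and for each $i$ a tooth $y_{i,1},\dots,y_{i,m}$. Let
$$\sigma(s,y,s',0)=2+y-s,\qquad \sigma(s,y,s',1)=2+s'-y,$$
and
$$p\propto\prod_{i=1}^m\Big(\sigma(s_{i-1},y_{i,1},s_i,e_i)\prod_{j<m}(2+y_{i,j+1}-y_{i,j})\Big).$$
In $G(p)$, each tooth is a path, and $y_{i,1}$ is adjacent to $s_{i-1}$, $s_i$, and $e_i$. The graph has more than $m^2$ nodes and diameter at most $4m$, so its bandwidth is at least $m/4$.

Consider any marginal. Summing out $e_i$ replaces its factor by $4+s_i-s_{i-1}$ and leaves tooth $i$ as an independent Markov chain. The retained switches cut the spine into segments. Given their values, the remaining factors are pairwise and lie along disjoint paths, one for each segment. The path of the segment between $e_i$ and $e_j$ includes tooth $i$ if $e_i=1$ and tooth $j$ if $e_j=0$.

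Summing along these paths gives two kinds of factors. Those arising between two retained variables of a segment, or beyond the first retained variable of a tooth, do not depend on the switches and involve at most two consecutive retained variables. The other factors of a path combine into one function of at most six variables: $e_i$, $e_j$, the first and last retained variables of the segment, and the first retained variables of teeth $i$ and $j$. A variable occurs in at most two of these functions, so it has at most $2+2\cdot5=12$ neighbors. □

## V. PROOF OF THE WIDTH BOUND

We show that large pathwidth forces a minor that behaves like a long hidden Markov model.

*Definition:* A *link* from $x$ to $v$ is a positive function $\lambda(x,u,v)$, with $u$ and $v$ binary, such that for some naming of the values of $u$, the matrix $M_0=\lambda(\cdot,0,\cdot)$ has rank two and $M_1=\lambda(\cdot,1,\cdot)$ is not a multiple of $M_0$. A *chain* of length $m\ge1$ from $x$ is a product of links $\prod_{i=1}^m\lambda_i(v_{i-1},u_i,v_i)$ on distinct variables, with $v_0=x$. A chain of length zero is any positive function of $x$.

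Whenever a link or chain from $x$ is taken as a minor, $x$ is understood to be untouched. Multiplying both matrices of a link on the right by an invertible matrix gives another link, provided that the entries stay positive.

*Lemma 7:* A $k$-sparse chain of length $m\ge1$ satisfies $m\le2k-1$.

*Proof:* Sum out $v_1,\dots,v_{m-1}$. Let $K$ be the table of $x$ and $v_m$ when every $u_j$ is $0$, and let $K_i$ be the table when only $u_i$ is $1$. These are products of the link matrices. Each $M_0$ is injective, so $K$ has rank two and $K_i$ is not a multiple of $K$. Hence $K_i\mu$ and $K\mu$ cannot be proportional for all three vectors $\mu=(1,0)^T$, $(0,1)^T$, and $(1,1)^T$.

If proportionality fails for one of the first two, then $u_i$ is a neighbor of $x$ in the present marginal. Since $v_m$ is also a neighbor, this happens for at most $k-1$ indices. If it fails for the third, then $u_i$ is a neighbor of $x$ once $v_m$ is summed out. This happens for at most $k$ indices. □

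Links come from places where dependence can travel in two directions. Let $\phi$ be a positive function on $W\cup\{x,y,z\}$, with $y$ and $z$ binary. Call $z$ *reachable* if, for some value of $y$ and some context on $W$, the table of $x$ and $z$ has rank two. Define reachability of $y$ by exchanging $y$ and $z$.

*Theorem 8:* If $y$ and $z$ are both reachable, then some minor of $\phi$ is a link from $x$ to $y$ or a link from $x$ to $z$.

To continue beyond a link, we must be able to narrow a passage to a single binary variable and then use it either as a dead end or as a way through. Below, $\psi(A,\Gamma,O)$ is viewed as a family of matrices $\psi_\gamma$, with rows indexed by the values of $A$ and columns by the values of $O$.

*Lemma 9:* Let $\psi(A,\Gamma,O)$ be positive, and suppose that $\psi_V$ has rank at least two for some context $V$ on $\Gamma$. Suppose also that $\Gamma$ has two disjoint subsets such that $\psi_V$ has rank one whenever $V$ gives single values to all variables of either subset. Then, by operating on $\Gamma$ alone, one can obtain each of the minors
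$$a(A,t)\,r(O)\quad\text{(closed form)},\qquad \tilde a(A,v)\,\tilde r(v,O)\quad\text{(open form)}.$$
Here $t$ and $v$ are variables of $\Gamma$ restricted to two values, all four functions are positive, the matrices $a$ and $\tilde r$ have rank two, and $\tilde a=aT$ for an invertible $2\times2$ matrix $T$.

Theorem 8 and Lemma 9 are proved in the Appendix. We next find two well-separated passages in the graph, by a sweep in the spirit of [2].

Let $h\ge0$ be an integer. For a connected set of nodes $B$, let $L_i$ be the set of nodes at distance exactly $i$ from $B$. Call a component of $G-(L_0\cup\dots\cup L_4)$ *wide* if its pathwidth is at least $h$, and let $R(B)$ be the union of the wide components. An *exit* is a path $b_0,\dots,b_5$ with $b_i\in L_i$ and $b_5\in R(B)$. Two exits are *apart* if their middle pairs $\{b_2,b_3\}$ are at distance at least four from each other.

*Lemma 10:* Let $G$ be connected, with maximum degree at most $k$, where $k\ge2$, and with pathwidth at least $h+3k^5$. Then every node $x$ lies in a connected set that has two exits that are apart.

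*Proof:* Suppose not. List the nodes as $x=x_1,\dots,x_n$ so that each initial segment $B_t$ is connected. Let $R_0$ be the set of all nodes, and let $R_t=R(B_t)$. A wide component for $B_t$ lies inside a wide component for $B_{t-1}$, so
$$R_0\supseteq R_1\supseteq\dots\supseteq R_n=\emptyset.$$

Every node of $\partial R_t$ is the node $b_4$ of an exit of $B_t$. Since no two exits are apart, all these nodes lie within distance five of the middle pair of one exit. Hence
$$|\partial R_t|\le2\sum_{j=0}^5(k-1)^j\le2k^5.$$
Let $Y_t$ be the set of nodes of $R_{t-1}$ within distance four of $x_t$. Then $|Y_t|\le1+k^4\le k^5$.

The wide components of the graph on $R_{t-1}\setminus Y_t$ make up $R_t$. Let $Z_t$ be the union of its other components. The graph on $Z_t$ has a path decomposition with bags of size at most $h$; if $Z_t$ is empty, use one empty bag. Add $\partial R_{t-1}\cup Y_t$ to each of these bags, and concatenate the resulting sequences for $t=1,\dots,n$.

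The sets $Y_t$ and $Z_t$ partition the nodes. Since $\partial R_t\subseteq\partial R_{t-1}\cup Y_t$, each node occurs in consecutive bags. An edge within $Y_t\cup Z_t$ is covered at stage $t$. So is an edge from $Y_t\cup Z_t$ to a node of an earlier stage, because that node lies in $\partial R_{t-1}$. We have obtained a path decomposition with bags of size at most $h+3k^5$, contrary to the assumed pathwidth. □

*Theorem 11:* Let $p$ be strictly positive and hereditarily $k$-sparse, with $k\ge2$. If the component of $x$ in $G(p)$ has pathwidth at least $3k^5m$, then some minor of $p$ is a chain of length $m$ from $x$.

*Proof:* We use induction on $m$, the case $m=0$ being trivial. After fixing the variables of the other components, we may assume that $G(p)$ is connected. Apply Lemma 10 with $h=3k^5(m-1)$ to obtain $B$ and two exits. Put
$$I=L_0\cup L_1,\qquad R=R(B),\qquad O=R\cup\partial R.$$
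For exit $j\in\{1,2\}$, with nodes $b_0,\dots,b_5$, put
$$\Gamma_j=(N[b_2]\cup N[b_3])\setminus(I\cup O).$$
These sets lie in $L_2\cup L_3\cup L_4$. Since the exits are apart, $\Gamma_1$ and $\Gamma_2$ are disjoint and no edge joins them. Nor does any edge join $I$ to $O$. Fix all variables outside these four sets. By fact 1, the resulting minor is
$$\alpha(I)\,\psi_1(L_1,\Gamma_1,O)\,\psi_2(L_1,\Gamma_2,O)\,\omega(O),\tag{3}$$
where $\psi_j$ collects the clique factors that meet $\Gamma_j$.

We first check that Lemma 9 applies to $\psi_j$. Every clique lies in two consecutive layers. So a context that gives single values to all of $\Gamma_j\cap L_2$, or to all of $\Gamma_j\cap L_3$, yields rank one. Next, fix $\Gamma_{3-j}$ in (3). The sets $N[b_0]$, $N[b_2]$, $N[b_3]$, and $N[b_5]$ of exit $j$ are untouched, so this exit is still a path by Lemma 1. By Lemma 3, some context makes $b_0$ and $b_5$ dependent. Its restriction to $\Gamma_j$ must give $\psi_j$ rank at least two, since otherwise $I$ and $O$ would be independent in that context.

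Let $a_1(L_1,y)r_1(O)$ and $a_2(L_1,z)r_2(O)$ be the two closed forms. Using both in (3) and fixing $O$ gives the minor
$$\phi(I,y,z)=\alpha(I)\,a_1(L_1,y)\,a_2(L_1,z).$$
Fix $y$ in $\phi$. The nodes of $B$ keep their neighbors by Lemma 1, so $I$ is connected. Also, $z$ has a neighbor in $I$ because $a_2$ has rank two. Thus $z$ is reachable by Lemma 3, and so is $y$ by symmetry. By Theorem 8, after exchanging the exits if necessary, some operations on $(I\setminus\{x\})\cup\{y\}$ turn $\phi$ into a link from $x$ to $z$. Call its matrices $M_0$ and $M_1$.

Now return to (3), and use the closed form of $\psi_1$ and the open form of $\psi_2$. This gives
$$\big[\alpha(I)\,a_1(L_1,y)\,\tilde a_2(L_1,v)\big]\cdot\big[r_1(O)\,\tilde r_2(v,O)\,\omega(O)\big].\tag{4}$$
Apply the operations just found. They are linear and affect only the first bracket. Since $\tilde a_2=a_2T$, that bracket becomes a positive function with matrices $M_0T$ and $M_1T$, which is a link. So $p$ has a minor
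$$\lambda(x,u,v)\,q(v,O),\tag{5}$$
where $\lambda$ is a link and $q$ is the second bracket of (4). Fixing $x$ and $u$ in (5) leaves $q$ times a positive function of $v$. By moving that function from $\lambda$ to $q$, we may assume that $q$ itself is a minor of $p$. In particular, $q$ is hereditarily $k$-sparse.

The set $O$ is untouched in $q$, so the nodes of $R$ keep their neighbors. Moreover, $v$ has a neighbor in $O=R\cup\partial R$, because $\tilde r_2$ has rank two. Hence the component of $v$ in $G(q)$ contains a wide component and has pathwidth at least $3k^5(m-1)$. By induction, operations on $O$ turn $q$ into a chain of length $m-1$ from $v$. The same operations turn (5) into a chain of length $m$ from $x$. □

*Theorem 12:* Let $p$ be a strictly positive distribution on finite domains, and let $k\ge1$. If $p$ is hereditarily $k$-sparse, or if $p$ is binary and $k$-sparse, then $G(p)$ has pathwidth less than $6k^6$.

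*Proof:* By Lemma 5, it suffices to treat the first case. If $k=1$, then $G(p)$ has maximum degree at most one, and its pathwidth is at most one. If $k\ge2$ and the pathwidth is at least $6k^6$, then Theorem 11 gives a minor that is a chain of length $2k$. This minor is $k$-sparse, which contradicts Lemma 7. □

Equivalently, if the Markov network of a strictly positive binary distribution has pathwidth $h\ge1$, then some construction order gives some node more than $(h/6)^{1/6}$ parents. No choice of the numerical parameters avoids this.

## VI. SUMMARY

A strictly positive binary distribution that is sparse in every construction order has a Markov network of bounded pathwidth. For larger finite domains the same holds when sparseness is required in every context, and Theorem 4 shows that the contexts are needed. Theorem 6 shows that pathwidth cannot be replaced by bandwidth.

We do not claim that the exponent six is optimal. Any distribution on $k+1$ variables with a complete Markov network is hereditarily $k$-sparse and has pathwidth $k$, so the best bound lies between $k$ and $6k^6$. We have not treated distributions with zero probabilities.

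## APPENDIX

*Proof of Theorem 8:* We use induction on $|W|$. Suppose first that $W$ is empty. Since $z$ is reachable, we may name the values of $y$ so that $\phi(\cdot,0,\cdot)$ has rank two. If $\phi(\cdot,1,\cdot)$ were a multiple of it, then $y$ would be independent of $(x,z)$ and hence not reachable. So $\phi$ is itself a link from $x$ to $z$.

Now let $c\in W$. For nonempty $S\subseteq d(c)$, let $\phi_S$ be the minor obtained by restricting $c$ to $S$ and summing it out. Each of $y$ and $z$ is reachable in some $\phi_S$. If both are reachable in the same one, the induction hypothesis applies. We may therefore assume that
$$\text{there is no } S \text{ such that both } y \text{ and } z \text{ are reachable in } \phi_S.\tag{6}$$

Suppose that $z$ is reachable in $\phi_{\{i\}}$ for a single value $i$. Choose a value of $y$ and a context on $W\setminus\{c\}$ that witness this, and let $M_j$ be the resulting table of $x$ and $z$ when $c=j$. Then $M_i$ has rank two. Take $S$ such that $y$ is reachable in $\phi_S$. By (6), the positive matrix $\sum_{j\in S}M_j$ has rank one, so some $M_j$ is not a multiple of $M_i$. Restricting $c$ to $\{i,j\}$ gives a link from $x$ to $z$. The same argument applies with $y$ and $z$ exchanged.

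It remains to rule out the case in which neither $y$ nor $z$ is reachable in any $\phi_{\{i\}}$. By Lemma 2, each reachability statement about a minor $\phi_S$ says that one of finitely many polynomials in the weights $w_u$, $u\in W\setminus\{c\}$, is nonzero. Choose positive weights at which all the nonzero polynomials, for all $S$, take nonzero values. Let $\theta_i(x,y,z)$ be the corresponding weighted sum of $\phi_{\{i\}}$. Then $z$ is reachable in $\phi_S$ exactly when $\sum_{i\in S}\theta_i(\cdot,t,\cdot)$ has rank two for some value $t$ of $y$, and similarly for $y$.

In the positive function $\theta_i$, the variable $x$ is adjacent to neither $y$ nor $z$. Hence $\theta_i=a_i(x)\,b_i(y,z)$ with positive factors. Define three equivalence relations on $d(c)$:

- $i\sim_x j$ if $a_i$ and $a_j$ are proportional;
- $i\sim_y j$ if $b_i(\cdot,t)$ and $b_j(\cdot,t)$ are proportional for each value $t$ of $z$;
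- $i\sim_z j$ if $b_i(t,\cdot)$ and $b_j(t,\cdot)$ are proportional for each value $t$ of $y$.

Call $\{i,j\}$ a *$z$-pair* if $i\not\sim_x j$ and $i\not\sim_z j$, and define $y$-pairs likewise. By the Cauchy–Binet formula, the subdeterminant of $\sum_{i\in S}\theta_i(\cdot,t,\cdot)$ on rows $\xi$ and $\xi'$ is
$$\sum_{\{i,j\}\subseteq S}\big(a_i(\xi)a_j(\xi')-a_i(\xi')a_j(\xi)\big)\big(b_i(t,0)b_j(t,1)-b_i(t,1)b_j(t,0)\big).$$
Only $z$-pairs contribute, and each $z$-pair contributes for some $\xi$, $\xi'$, and $t$. So $z$ is unreachable in $\phi_S$ if $S$ contains no $z$-pair, and reachable if $S$ contains exactly one. The same holds for $y$. It follows that pairs of both kinds exist. By (6), no pair is of both kinds, so any two values are equivalent under at least one of the three relations.

Take a $z$-pair $\{i,j\}$. Then $i\sim_y j$. Since a $y$-pair exists, some value $l$ lies outside the $\sim_y$ class of $i$ and $j$. Since $i\not\sim_x j$, we may assume that $l\not\sim_x i$. Then $l\sim_z i$. Hence $l\not\sim_z j$, and therefore $l\sim_x j$. Thus $\{i,j,l\}$ contains exactly one $z$-pair, namely $\{i,j\}$, and exactly one $y$-pair, namely $\{i,l\}$. Both $y$ and $z$ are reachable in $\phi_{\{i,j,l\}}$, contrary to (6). □

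*Proof of Lemma 9:* Choose a context $V$ that is minimal under inclusion among those for which $\psi_V$ has rank at least two. By Lemma 2, applied within $V$, each $V_u$ has at most two values. Each of the two given subsets of $\Gamma$ contains a variable with exactly two values. Call these variables $v$ and $v'$, and sum out the rest of $\Gamma$ over $V$.

This leaves four positive matrices, which we arrange in the cycle $P_{00},P_{01},P_{11},P_{10}$. The first index is the value of $v$ and the second is the value of $v'$. By minimality, each matrix has rank one, and so does the sum of any two consecutive matrices. Consecutive matrices therefore share their column space or their row space.

The sum of all four has rank at least two, so neither the column space nor the row space is constant around the cycle. Each must change on at least two of the four steps, and they never change on the same step. Hence each changes on exactly two steps, and exactly two column spaces occur.

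Take a step on which the column space changes. The two matrices there have the same row space. Fixing whichever of $v$ and $v'$ is constant on this step, and calling the other one $t$, gives the closed form $a(A,t)r(O)$. The two columns of $a$ generate the two column spaces, so $a$ has rank two.

Summing out $v'$ instead gives the rank-one matrices $P_{00}+P_{01}$ and $P_{10}+P_{11}$, that is, a function $\tilde a(A,v)\tilde r(v,O)$ with positive factors. The matrix product $\tilde a\tilde r$ equals $\psi_V$, so $\tilde a$ and $\tilde r$ both have rank two. The columns of $\tilde a$ lie in the span of the columns of $a$. Hence $\tilde a=aT$ with $T$ invertible. □
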